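# ON EXACT PROBABILITIES OF LARGE DEVIATIONS IN MULTINOMIAL DISTRIBUTIONS

Claude

*Autonomous unpublished manuscript*

## 1. Summary

Hoeffding [7] found the order of magnitude of large deviation probabilities in a multinomial distribution with $k$ cells, when the cell probabilities are fixed and the relevant part of the set avoids the boundary of the simplex. Here these probabilities are compared with an explicit integral, and asymptotic equalities are obtained. The number $k$ is fixed throughout.

Section 2 reviews earlier work. Section 3 gives sharp bounds for the limiting ratio for smooth sets whose most likely points are interior. Sections 4–6 lead to the main result, theorem 2. For $k\ge4$, the tail of the log likelihood ratio at a large level $t$ is asymptotically equal to the integral, provided that $t$ lies at least $t^\epsilon$ below the maximum of the statistic. This holds uniformly over all cell probabilities whose expected frequencies are at least one, and the exponent in the error bound cannot be improved.

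Section 7 treats three cells and settles a conjecture made in [7]. The conjecture is true for $k\ge4$. For $k=3$ it fails by a factor $(\log n)^{1/2}$, and for $k=2$ it fails unless the cells are equally likely.

## 2. The general problem

Let $Z^{(n)}$ be the vector of relative frequencies in $n$ trials with cell probabilities $p_1,\dots,p_k>0$. Its values lie in the simplex $\Omega$, whose interior is denoted by $\Omega_0$. Put

$$I(x,p)=\sum_{i=1}^k x_i\log (x_i/p_i),\qquad c^*=\max_x I(x,p)=-\log p_{\min}. \tag{1}$$

Theorem 1 of [7] estimates $P\{f(Z^{(n)})\ge c_n\}$ up to bounded factors and an unspecified shift of $c_n$. Its principal application, theorem 3 of [7], states that for fixed $p$ and $\alpha,\beta>0$,

$$P\{I(Z^{(n)},p)\ge c\}\asymp (nc)^{(k-3)/2}e^{-nc} \tag{2}$$

uniformly for $\alpha/n<c<-\log(1-p_{\min})-\beta$. The range ends where the surface $I=c$ first touches the boundary of $\Omega$. For equal cell probabilities this happens near $c=1/k$, whereas $c^*=\log k$. Hoeffding conjectured that (2) persists for $c<c^*-\beta$. He also suggested that the expansion of Borovkov and Rogozin [3], proved for absolutely continuous sums, should have a lattice analogue.

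Exact asymptotics are known for half-spaces (Bahadur and Rao [2]) and for sets with a dominating point (Iltis [8]). The likelihood ratio statistic in exponential families was studied by Efron and Truax [4], Woodroofe [15], and Kourouklis [11]. Kolassa and Robinson [10] justified a saddlepoint integral like (5) below under a condition of Cramér's type. Kallenberg [9] and Mirakhmedov [13] let $k$ grow with $n$. To my knowledge none of this work gives the exact asymptotics when the level surface meets the boundary of the simplex.

Upper bounds valid for all $p$ and $c$ are due to Mardia et al. [12], Agrawal [1], and Guo and Richardson [5]. The factor multiplying $e^{-nc}$ is of order $n^{(k-2)/2}$ in [12] and $(nc)^{k-1}$ in [1], and the latter bound is refined in [5]. These bounds are explicit in $k$, which ours are not, but they do not give the true order.

The method of section 5 is the classical one for lattice points in convex bodies, smoothing followed by Poisson summation (Hlawka [6]). Yarnold [16] applied such counts to the chi-square approximation. The additional work here comes from the faces of the simplex and from the uniformity in $p$.

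Write $d=k-1$, $y=nx$, $\lambda_i=np_i$, $T(y)=nI(y/n,p)$, $t=nc$, and $t^*=nc^*$. We use $y_1,\dots,y_d$ as coordinates on $n\Omega$, and $j$ denotes a lattice point of $n\Omega$. Then

$$P\{nZ^{(n)}=j\}=W(j)e^{-T(j)},\qquad W(j)=\frac{\prod_i w(j_i)}{w(n)},\qquad w(r)=\frac{r^re^{-r}}{r!}\asymp(1+r)^{-1/2}. \tag{3}$$

When all $j_i>0$, Stirling's formula gives

$$W(j)=\omega(j)\{1+O(1/\min_i j_i)\},\qquad \omega(y)=(2\pi)^{-d/2}n^{1/2}\prod_{i=1}^k y_i^{-1/2}. \tag{4}$$

The integral with which $P\{Z^{(n)}\in A\}$ will be compared is

$$Q_n(A)=\int_{nA}\omega(y)e^{-T(y)}\,dy. \tag{5}$$

The gradient $\vartheta$ and the Hessian $H$ of $T$ are

$$\vartheta_l=\log\frac{y_lp_k}{y_kp_l},\qquad H=\operatorname{diag}(1/y_l)+y_k^{-1}\mathbf 1\mathbf 1',\qquad \det H=n\Big/\prod_{i=1}^k y_i. \tag{6}$$

We put $\vartheta_k=0$. The map $y\to\vartheta$ is a diffeomorphism of $n\Omega_0$ onto $R^d$. Along a ray $\vartheta=r\zeta$, with $r>0$ and $\zeta\neq0$,

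$$r\,dT/dr=\vartheta'H^{-1}\vartheta>0. \tag{7}$$

The notation $a\lesssim b$ means $a\le Cb$. Unless $p$ is said to be fixed, constants depend only on $k$ and on the parameters $\alpha,\beta,B,\epsilon$ that occur.

## 3. Smooth sets

For $x\in\Omega_0$, $x\ne p$, let $a=a(x)$ be the largest number of which all the $\vartheta_l$ are integer multiples, and let $a=0$ if there is none. Put

$$a^-=a/(e^a-1),\qquad a^+=a/(1-e^{-a}), \tag{8}$$

both being 1 when $a=0$.

**THEOREM 1.** *Let $p$ be fixed. Let $f$ be continuous on $\Omega$ and continuously differentiable in $\Omega_0$, and let $A(c)=\{f\ge c\}$ be nonempty, with $f(p)<c$. Suppose that the set $Y$ of points minimizing $I(\cdot,p)$ over $A(c)$ lies in $\Omega_0$, and that $\nabla f\ne0$ on $Y$. Let $c_n\to c$, and let $\mu_n$ be the restriction of $Q_n$ to $A(c_n)$, normalized to have mass one. Along any subsequence on which $\mu_n$ has a weak limit $\mu$,*

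$$\int a^-d\mu-o(1)\le \frac{P\{f(Z^{(n)})\ge c_n\}}{Q_n(A(c_n))}\le\int a^+d\mu+o(1). \tag{9}$$

*The measure $\mu$ is carried by $Y$, and $a>0$ at only countably many points of $Y$. In particular, the ratio tends to 1 if no limit $\mu$ has an atom at one of those points.*

PROOF. On $Y$ we have $f=c$, and $\vartheta$ is a positive multiple of $\nabla f$. Let $I_0$ be the value of $I$ on $Y$. Since $f>c$ at points arbitrarily near $Y$, we have $Q_n(A(c_n))\ge\exp\{-nI_0-o(n)\}$. By compactness, the part of $A(c_n)$ outside any neighborhood of $Y$ contributes $o(Q_n(A(c_n)))$ to both terms of the ratio. Thus $\mu(Y)=1$. By (7) each ray in the space of $\vartheta$ meets $Y$ at most once. Hence for each $\epsilon>0$ only finitely many points of $Y$ have $a>\epsilon$.

Fix $x^0\in Y$, and let $\vartheta$ and $a$ be evaluated there. After relabeling, and reflecting a coordinate if necessary, we may assume $\vartheta_1>0$. Given $\eta>0$, there is a neighborhood of $x^0$ in which, for large $n$, the set $nA(c_n)$ has the form $y_1\ge b_n(y_2,\dots,y_d)$, with

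$$\partial b_n/\partial y_l=-\vartheta_l/\vartheta_1+O(\eta),\qquad \nabla\log(\omega e^{-T})=-\vartheta+O(\eta).$$

Let $\Phi(y_2,\dots,y_d)$ be the value of $\omega e^{-T}$ at $y_1=b_n$. Then $\nabla\log\Phi=O(\eta)$. Up to factors $1+O(\eta)$, integration of $\omega e^{-T}$ over $y_1$ gives $\Phi/\vartheta_1$, while summation of $We^{-T}$ over $j_1$ gives $E(-b_n)\Phi/\vartheta_1$, where

$$E(v)=\vartheta_1e^{-\vartheta_1(v-\lfloor v\rfloor)}/(1-e^{-\vartheta_1}).$$

Group the points $(j_2,\dots,j_d)$ into cubes of side $m$. On each cube $\Phi$ is constant up to a factor $1+O(m\eta)$, and

$$-b_n=\text{const}+\sum_{l\ge2} j_l\vartheta_l/\vartheta_1+O(m\eta).$$

Since $e^{\vartheta_1v}E(v)$ is nondecreasing, the last error may be replaced by a constant, for an upper or a lower bound, at the cost of a factor $1+O(m\eta)$.

By Weyl's theorem, as $m\to\infty$ the sums $\sum j_l\vartheta_l/\vartheta_1$ become equidistributed in the closed subgroup of $R/Z$ that they generate. If $a=0$ this is the whole circle, over which $E$ has mean 1. If $a>0$ it is cyclic of order $\vartheta_1/a$, and the mean of $E$ over a coset is $a^+e^{-ar}$ for some $0\le r<1$. In both cases the convergence of the means is uniform in the added constant.

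Choose $m$ large and then $\eta$ small. On every cube the ratio of the sum to the integral then lies in $[a^--\epsilon,a^++\epsilon]$. Inserting a continuous weight $\chi(y/n)\ge0$ supported in the neighborhood introduces only errors $o(Q_n(A(c_n)))$.

Finally, take a partition of unity near $Y$ subordinate to such neighborhoods. Around the finitely many points with $a>\epsilon$, use neighborhoods whose $\mu$-measure is arbitrarily close to that of their centers. Cover the rest of $Y$ by neighborhoods centered at points with $a\le\epsilon$. Summing and letting $\epsilon\to0$ gives (9). ∎

Both bounds in (9) are attained by linear $f$ with suitable $c_n$, where they are the extremes of the lattice factor in [2]. Theorem 1 asks more smoothness of $f$ than theorem 1 of [7], which needs only a Lipschitz condition. It makes no assumption on the size of $Y$, or on the order of contact between $A(c)$ and the level surface of $I$.

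## 4. Level surfaces

From now on $f=I(\cdot,p)$, and the surface may meet the boundary. The density of $T$ under $\omega\,dy$ is

$$g(s)=\int_{T=s}\frac{\omega\,dS}{|\nabla T|}=n^{(k-3)/2}\gamma(s/n), \tag{10}$$

where $\gamma$ is the same integral for $n=1$. Let $P(t)=P\{nI(Z^{(n)},p)\ge t\}$ and $Q(t)=\int_t^\infty e^{-s}g(s)\,ds$. Put $\psi(v)=e^{-v}$ for $v\ge0$ and $\psi(v)=0$ otherwise. Then

$$e^tP(t)=\sum_jW(j)\psi(T(j)-t),\qquad e^tQ(t)=\int\omega\,\psi(T-t)\,dy. \tag{11}$$

The simplex is covered by the region $\mathcal C=\{y: y_i\le4y_k\text{ for all }i\}$ and its relabelings. Put $u_i=y_i^{1/2}$. In $\mathcal C$ we have $y_k\ge n/4k$ and $\omega\,dy\asymp du_1\cdots du_d$. Two elementary relations will be used:

$$T=\sum_i h(y_i,\lambda_i),\qquad h(y,\lambda)=y\log\frac y\lambda-y+\lambda\asymp(y^{1/2}-\lambda^{1/2})^2\log\Big(e+\frac y\lambda\Big), \tag{12}$$

$$t^*-T\ge\sum_i y_i\log(n/y_i)\ge y_ly_k/n\qquad(l\le d). \tag{13}$$

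Thus on either of the sets $T\le s$ and $t^*-T\le s$ in $\mathcal C$, each $u_l$, $l\le d$, is confined to an interval of length $O(s^{1/2})$. Over either set, in the whole simplex, we therefore have

$$\sum W(j)+\int\omega\,dy\lesssim(1+s)^{d/2}. \tag{14}$$

Let $\sigma_l=u_l\vartheta_l=\frac12\partial T/\partial u_l$, $\sigma=(\sum\sigma_l^2)^{1/2}$, and $\xi_l=u_l\min(1,|\vartheta_l|)$. For a nonempty set $F$ of cells, let $x^F$ be $p$ conditioned on $F$, and let $u_i^F=(nx_i^F)^{1/2}$. The next lemma shows that $\sigma$ is small only near one of these points.

**LEMMA 1.** *For each $y\in n\Omega_0$ there is an $F$ such that*

$$|u-u^F|\le2\sigma,\qquad |u_i-u_i^F|\le\xi_i+(p_i/p_k)^{1/2}|\xi|\quad\text{for all } i. \tag{15}$$

*Moreover, $\sigma^2\ge\min(T,y_1,\dots,y_k)$.*

PROOF. Take $F=\{i:\vartheta_i\ge-1\}$, which contains $k$. Let $r_i=u_ie^{-\vartheta_i/2}=u_k(p_i/p_k)^{1/2}$ for $i\in F$, and $r_i=0$ otherwise. Then $|u_i-r_i|\le\xi_i$ for all $i$. The vector $r$ is a positive multiple of $u^F$, and $|u^F|=|u|$. Hence $|r-u^F|\le|\xi|\le\sigma$ and $|r_i-u^F_i|\le(p_i/p_k)^{1/2}|\xi|$. This gives (15).

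If some $i$ is not in $F$, then $\sigma^2\ge y_i$. Otherwise

$$T=\sum y_i\vartheta_i+n\log\Big(n^{-1}\sum y_ie^{-\vartheta_i}\Big)\le\sum y_i(\vartheta_i+e^{-\vartheta_i}-1)\le\sigma^2.\qquad∎$$

To estimate (10), split the surface $T=s$ in $\mathcal C$ according to which $|\sigma_l|$ is largest, and project the $l$th part along the $u_l$-axis. The projection is at most two-to-one, because $T$ is strictly convex in $y_l$. Let $\hat u\in R^{k-2}$ denote the remaining coordinates. The contribution of any subset of the $l$th part to $g(s)$ is at most a constant times

$$\int\frac{d\hat u}{\sigma}\lesssim\sum_F\int\frac{d\hat u}{|\hat u-\hat u^F|}, \tag{16}$$

taken over its projection. The singularity is integrable precisely when $k\ge4$.

Put

$$L_i=\log(e+c/p_i),\qquad \Gamma_p(c)=c^{(k-3)/2}\prod_{i=1}^kL_i^{-1/2}. \tag{17}$$

**LEMMA 2.** *Let $k\ge4$. Then $g(s)\lesssim\min(s,t^*-s)^{(k-3)/2}$ for $0<s<t^*$. If $0<c\le B$, then $\gamma(c)\lesssim\Gamma_p(c)$.*

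PROOF. The first assertion follows from (16), since $\hat u$ lies in a cube of side $O(\min(s,t^*-s)^{1/2})$.

For the second, take $n=1$ and work on the surface $I=c$ in $\mathcal C$. From $c\ge x_k\log(1/p_k)-\log k$ we get $p_k\gtrsim1$, so that $L_k\asymp1$. Also $p_iL_i\lesssim1$ for all $i$.

Let $\ell_i=(c/L_i)^{1/2}$ and $v_i=u_i/\ell_i$ for $i\le d$. If $|u_i-p_i^{1/2}|>\ell_i$, then $\log(e+x_i/p_i)\gtrsim L_i$. So (12) gives $|u_i-p_i^{1/2}|\lesssim\ell_i$ in every case, and $v$ lies in a cube of bounded side.

Let $\eta=\max_i\xi_i/\ell_i$, attained at $l$, and let $\eta_1=\min(1,\eta)$. By (15), $|v-v^F|\lesssim\eta$. Further,

$$|\partial I/\partial v_l|=2c\,v_l|\vartheta_l|/L_l,\qquad v_l\min(1,|\vartheta_l|)=\eta.$$

Let $K$ be a large constant. If $L_l\le K\eta_1^{-1/2}$, this derivative is at least $2c\eta_1^{3/2}/K$. Otherwise $L_l>K$ and $v_l\ge\eta>L_l^{-2}$, so that $x_l\ge cL_l^{-5}$ and

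$$\vartheta_l\ge\log(e^{L_l}-e)-5\log L_l+\log p_k\ge L_l/2 .$$

The derivative is then at least $c\eta$. In both cases $|\nabla_vI|\gtrsim c\min(1,|v-v^F|)^{3/2}$.

Repeat the projection argument in the coordinates $v$. Since $3/2<k-2$, it gives $\gamma(c)\lesssim c^{-1}\prod_{i\le d}\ell_i\asymp\Gamma_p(c)$. ∎

**LEMMA 3.** *Let $k\ge3$. If $0<c\le\min(B,c^*-\beta)$, then $\gamma(c)\gtrsim\Gamma_p(c)$. If $np_{\min}\ge1$ and $\min(s,t^*-s)\ge1$, then*

$$g(s)\gtrsim\min(s,t^*-s)^{(k-3)/2}\{\log(2+s)\}^{-C}.$$

PROOF. Let $p_1$ be the smallest and $p_k$ the largest probability. Write $x=(x_1,(1-x_1)z)$ and $p=(p_1,(1-p_1)q)$. Then

$$I(x,p)=D(x_1)+(1-x_1)I(z,q),\qquad D(x)=x\log\frac{x}{p_1}+(1-x)\log\frac{1-x}{1-p_1}. \tag{18}$$

The measure $\prod x_i^{-1/2}dx$ becomes $x_1^{-1/2}(1-x_1)^{(k-3)/2}dx_1\prod z_i^{-1/2}dz$.

Let $b>p_1$ solve $D(b)=c$. If $I(z,q)<c$, the equation $I(x,p)=c$ has a root $x_1\in(p_1,b]$, at which $0<\partial I/\partial x_1\le D'(b)$.

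Put $c'=\min(c,1)$. By (12), $I(z,q)<c$ throughout the box

$$0\le z_i^{1/2}-q_i^{1/2}\le\eta(c'/L_i)^{1/2},\qquad 2\le i\le k-1,$$

if $\eta=\eta(k)$ is small. Therefore

$$\gamma(c)\gtrsim\frac{(1-b)^{(k-3)/2}}{b^{1/2}D'(b)}\prod_{i=2}^{k-1}(c'/L_i)^{1/2}. \tag{19}$$

We also have

$$c=D(b)\ge bc^*-(1-b)\log\{e/(1-b)\}. \tag{20}$$

Suppose that $c\le\min(B,c^*-\beta)$. If $c^*\ge2B+2$, then (20) gives $b\le1/2$. Otherwise it gives $\beta\le(1-b)\{2B+3-\log(1-b)\}$. Thus $1-b\gtrsim1$.

With $r=\log(b/p_1)$ we have $D'(b)\le r/(1-b)$ and $c\ge h(b,p_1)\gtrsim br\min(1,r)$. If $r\ge1$, this implies $b\lesssim c$ and $r\lesssim L_1$. In either case $bD'(b)^2\lesssim cL_1$, and (19) proves the first assertion.

For the second, put $c=s/n$ and note that $1<c^*\le\log n$ and $L_i\le\log(e+s)$. If $c\le1/2$, use the first assertion. If $c>1/2$, then $n<2s$. Since $c^*-c\ge1/n$, inequality (20) gives $1-b\gtrsim(c^*-c)/\log n$, and hence $D'(b)\lesssim\log n$. Now use (19) and (10). ∎

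## 5. Lattice sums

In this section $0<\epsilon<1$, and we assume that

$$np_{\min}\ge1,\qquad \delta=\min(t,t^*-t)\ge t^\epsilon,\qquad t\ge t_0(k,\epsilon), \tag{21}$$

with $t_0$ large. Then $n$ is also large, since $t\le n\log n$. Put $\Lambda=\log t$, and write $a\lessapprox b$ for $a\le C\Lambda^Cb$. Let $S=\{|T-t|\le\delta/2\}$. In $S\cap\mathcal C$,

$$|\vartheta_l|\lesssim\Lambda+\log^+(1/y_l),\qquad \sigma\lesssim\Lambda\delta^{1/2}. \tag{22}$$

The first bound uses only $|u_i-\lambda_i^{1/2}|\lesssim t^{1/2}$ and $\lambda_i\ge1$. The same facts give $u_i|\log(y_i/\lambda_i)|\lesssim\Lambda t^{1/2}$, and hence the second bound when $\delta=t$. When $\delta=t^*-t$, the second follows from the first and (13).

**LEMMA 4.** *Let $k\ge4$, $1\le J\le\delta$, and $|s-t|\le\delta/2$. The contribution to $g(s)$ of the points with $\min y_i\le2J$ is $\lessapprox J^{1/2}\delta^{(k-4)/2}$.*

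PROOF. We may work in $\mathcal C$ and assume $y_1\le8J$. Apply (16).

For $l\ne1$, the vector $\hat u$ has one coordinate in an interval of length $O(J^{1/2})$ and $k-3$ coordinates in intervals of length $O(\delta^{1/2})$. Integration over one of the latter gives $O(\log(e+\delta^{1/2}/|u_1-u_1^F|))$. The remaining integrations give the stated bound.

For $l=1$, (22) gives $\sigma\lessapprox J^{1/2}$. By (15), $\hat u$ is then confined to balls of radius $\lessapprox J^{1/2}$ about the points $\hat u^F$. The integral is $\lessapprox J^{(k-3)/2}\le J^{1/2}\delta^{(k-4)/2}$. ∎

Let $\chi\ge0$ be smooth and supported in $[1/2,2]$, with $\sum_m\chi(2^{-m}y)=1$ for $y>0$. Let $\chi_0$ be smooth, with values in $[0,1]$, equal to 1 on $[-1/4,1/4]$ and supported in $[-1/2,1/2]$. Put $R=t^{\epsilon/2}$. For powers of two $J_1,\dots,J_k\ge R$, define

$$\varphi(y)=\omega(y)\,\chi_0\Big(\frac{T-t}{\delta}\Big)\prod_{i=1}^k\chi(y_i/J_i),\qquad J=\min(\delta,J_1,\dots,J_k). \tag{23}$$

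Let $G$ be the supremum of the density of $T$ under $\varphi\,dy$.

**LEMMA 5.** *For $k\ge3$ and $U\ge1$,*

$$\Big|\sum_j\varphi(j)\psi(T(j)-t)-\int\varphi\,\psi(T-t)\,dy\Big|\lessapprox G/U+U^{(k-2)/2}J^{-1/2}. \tag{24}$$

PROOF. Relabel so that $J_k$ is largest. The support $\mathcal B$ of $\varphi$ then lies in $S\cap\mathcal C$. On $\mathcal B$ we have $y_i\asymp J_i$ and $|\vartheta|\lesssim\Lambda$, and lemma 1 gives $\sigma^2\ge J/2$. Below, $N=N(k,\epsilon)$ is a large integer.

*Smoothing.* Let $\chi_1$ be smooth and nondecreasing, equal to 0 on $(-\infty,-1]$ and to 1 on $[1,\infty)$. Put $\psi^\pm(v)=e^{-v}\chi_1(Uv\pm1)$. Then $\psi^-\le\psi\le\psi^+$ and $\int(\psi^+-\psi^-)\lesssim1/U$. This accounts for the term $G/U$.

By Poisson's formula it remains to bound

$$\sum_{\nu\in Z^d,\ \nu\ne0}\Big|\int\varphi\,\psi^\pm(T-t)e^{-2\pi i\nu\cdot y}dy\Big|. \tag{25}$$

We have $\psi^\pm(v)=\int\hat\psi(\tau)e^{i\tau v}d\tau$, where

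$$2\pi\hat\psi(\tau)=(1+i\tau)^{-1}\int\chi_1'(r\pm1)e^{-(1+i\tau)r/U}dr .$$

Hence

$$|\hat\psi^{(m)}(\tau)|\lesssim(1+|\tau|)^{-1-m}(1+|\tau|/U)^{-N},\qquad m=0,1,2. \tag{26}$$

*An oscillatory integral.* From

$$\partial\sigma_l/\partial u_m=(\vartheta_l+2)1_{\{l=m\}}+2u_lu_m/y_k$$

we see that all $u$-derivatives of $T$ of order at least two are $O(\Lambda)$ on $\mathcal B$. Together with (22) this shows that $\varphi\,dy=\tilde\varphi\,du$, where $\tilde\varphi$ and each of its derivatives are $\lessapprox1$.

Let $M_0\asymp1/\Lambda$ be a power of two with $M_0|\vartheta|\le1$ on $\mathcal B$. Given $M\ge M_0$ and $|\tau|\le2M$, use the variables $z=M^{1/2}u$, and put

$$\Phi=\tau T-2\pi\nu\cdot y,\qquad \Xi_l=\partial\Phi/\partial z_l=2M^{-1/2}u_l(\tau\vartheta_l-2\pi\nu_l).$$

Since $M^{-1}\lessapprox1$ and $|\nu|/M\lessapprox1+|\Xi|$, every $z$-derivative of $\Xi$ is $\lessapprox1+|\Xi|$. The operator $(1+|\Xi|^2)^{-1}(1-i\Xi\cdot\nabla_z)$ leaves $e^{i\Phi}$ unchanged. Its coefficients and their derivatives are $\lessapprox(1+|\Xi|)^{-1}$.

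Suppose that a function $b$ and its $z$-derivatives are $\lessapprox b^*$ pointwise on $\mathcal B$. Then $N$ integrations by parts give

$$\Big|\int\varphi\,b\,e^{i\Phi}dy\Big|\lessapprox\int_{\mathcal B}b^*(1+|\Xi|)^{-N}\omega\,dy. \tag{27}$$

*Low frequencies.* Split $\hat\psi$ into the pieces $\hat\psi_M=\hat\psi\,\chi(|\tau|/M)$, $M=M_0,2M_0,\dots$, and a remainder supported in $|\tau|\le M_0$. For the remainder use (27) with $M=1$ and $b=1$. Here $|\Xi|\gtrsim J^{1/2}|\nu|$. By (14) its contribution to (25) is $\lessapprox J^{-N/2}t^{d/2}$. This is at most $J^{-1/2}$ for $N$ large, because $J\ge t^{\epsilon/2}$.

*The other frequencies.* Let $\psi_M$ be the function with transform $\hat\psi_M$, and put $\rho=\sigma^2+M(T-t)^2$. The $z$-derivatives of $\sigma_l$ and of $M^{1/2}(T-t)$ of positive order are $\lessapprox\sigma$. Consequently both $b=\sigma^2/\rho$ and $b=1/\rho$ satisfy the hypothesis of (27) with $b^*=\sigma^2/\rho$. Write

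$$\psi_M(T-t)=\frac{\sigma^2}{\rho}\,\psi_M(T-t)+\frac1\rho\,M(T-t)^2\psi_M(T-t).$$

The transform of $Mv^2\psi_M(v)$ is $-M\hat\psi_M''$. By (26) and (27), the contribution of $\psi_M$ to (25) is

$$\lessapprox(1+M/U)^{-N}\sum_\nu\int_{M/2\le|\tau|\le2M}\frac{d\tau}{|\tau|}\int_{\mathcal B}\frac{\sigma^2}{\rho}\,K(\tau\vartheta-2\pi\nu)\,\omega\,dy, \tag{28}$$

where $K(\zeta)=(1+\sum_lJ_l\zeta_l^2/M)^{-N/2}$.

Substitute $\zeta=\tau\vartheta$ for $y$. By (6),

$$\omega\,dy\asymp M^{-d}\prod_{l\le d}J_l^{1/2}\,d\zeta,$$

and $\zeta$ lies in a cube of side $O(M\Lambda)$. Integrate first over $\tau$, with $\zeta$ fixed. In $\mathcal C$ we have $H\lesssim\operatorname{diag}(1/y_l)$ as quadratic forms. So (7) shows that $T$ is monotone in $|\tau|$, with $|\tau\,dT/d\tau|\gtrsim\sigma^2$ on $\mathcal B$. Therefore

$$\int1_{\mathcal B}\,\frac{\sigma^2}{\rho}\,\frac{d\tau}{|\tau|}\lesssim\int_{-\infty}^\infty\frac{dv}{J+Mv^2}\lesssim(MJ)^{-1/2}.$$

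The translates of the cube by the vectors $2\pi\nu$ cover each point $\lessapprox M^d$ times, and $\int K\,d\zeta\asymp M^{d/2}\prod_{l\le d} J_l^{-1/2}$. Hence (28) is

$$\lessapprox(1+M/U)^{-N}M^{(d-1)/2}J^{-1/2}.$$

Summation over $M$ completes the proof. ∎

## 6. Four or more cells

**THEOREM 2.** *Let $k\ge4$ and $0<\epsilon<1$. There are constants $C$ and $t_0$, depending only on $k$ and $\epsilon$, with the following property. If $np_{\min}\ge1$, $t\ge t_0$, and $\delta=\min(t,nc^*-t)\ge t^\epsilon$, then*

$$\left|\frac{P\{nI(Z^{(n)},p)\ge t\}}{Q(t)}-1\right|\le C\,t^\epsilon\delta^{-1/2}. \tag{29}$$

Applying this with $\epsilon/3$ in place of $\epsilon$ shows that $P(t)/Q(t)\to1$ as $t\to\infty$, uniformly under the same conditions.

PROOF. By (14), the points with $T>t+\Lambda^2$ contribute $O(1/t)$ to each expression in (11). With this error we may insert the factor $\chi_0((T-t)/\delta)$.

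The products $\prod\chi(y_i/J_i)$ with all $J_i\ge R$ have a sum that is at most 1, and equal to 1 where $\min y_i\ge2R$. By (12), only $O(\Lambda^k)$ of them fail to vanish on $S$.

For each of these we have $G\lessapprox J^{1/2}\delta^{(k-4)/2}$, by lemma 4 if $J<\delta$ and by lemma 2 if $J=\delta$. Take $U=J^{1/2}$ in lemma 5. The error is

$$\lessapprox\delta^{(k-4)/2}+J^{(k-4)/4}\lesssim\delta^{(k-4)/2}.$$

By (4), replacing $\omega$ by $W$ changes the sum by a fraction $O(1/J)$ of itself, which is within the same bound.

There remain the points with $\min y_i\le2R$ and $t\le T\le t+\Lambda^2$. By lemma 4 they contribute $\lessapprox R^{1/2}\delta^{(k-4)/2}$ to the integral.

If $j$ is such a lattice point and $j_k$ is its largest coordinate, associate with it the cube $j_l\le y_l<j_l+1$, $l\le d$. This cube lies in $\mathcal C$, and the integral of $\omega$ over it is $\gtrsim W(j)$. The first bound in (22) applies on the cube, so $T$ varies there by $O(\Lambda)$. Thus the sum over these $j$ is at most a constant times the integral of $\omega$ over the set $\min y_i\le2R+1$, $|T-t|\le2\Lambda^2$. By lemma 4 it obeys the same bound.

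We have shown that

$$e^t|P(t)-Q(t)|\lessapprox t^{\epsilon/4}\delta^{(k-4)/2}.$$

Lemma 3, applied for $t\le s\le t+1$, gives $e^tQ(t)\gtrsim\Lambda^{-C}\delta^{(k-3)/2}$, and (29) follows. ∎

REMARK. For $\epsilon\le1/3$, the factor $t^\epsilon$ in (29) cannot be replaced by a negative power of $t$, for any $k\ge4$ and any fixed $p$. Indeed, Szpankowski [14] showed that

$$\sum_jW(j)=\frac{\pi^{1/2}(n/2)^{d/2}}{\Gamma(k/2)}\Big\{1+\frac{2^{1/2}k\,\Gamma(k/2)}{3\,\Gamma(d/2)}\,n^{-1/2}+O(n^{-1})\Big\},$$

and the factor before the braces equals $\int\omega\,dy$. Hence

$$\int_0^{t^*}e^t\{P(t)-Q(t)\}\,dt\ge\sum_jW(j)-1-\int\omega\,dy\gtrsim n^{(k-2)/2}.$$

By (14), the values of $t$ excluded in theorem 2 contribute at most $O(n^{\epsilon(k+1)/2})=o(n^{(k-2)/2})$. By lemma 2, an improved (29) would make the rest $o(n^{(k-2)/2})$ as well.

The next theorem shows how the constants hidden in (2) depend on $p$.

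**THEOREM 3.** *Let $k\ge4$ and $\alpha,\beta,B>0$. Uniformly in $n$, $p$, and $c$ such that $np_{\min}\ge1$ and $\alpha/n\le c\le\min(B,c^*-\beta)$,*

$$P\{I(Z^{(n)},p)\ge c\}\asymp(nc)^{(k-3)/2}e^{-nc}\prod_{i=1}^k\{\log(e+c/p_i)\}^{-1/2}. \tag{30}$$

PROOF. We may assume $\beta\le1/2$. Here $\delta\asymp t$, so $P(t)\asymp Q(t)$ when $t$ is at least some constant $t_1$. For such $t$, the lower bound for $Q(t)$ follows from lemma 3 on $[t,t+1]$. The upper bound follows from the second part of lemma 2 on $[t,2t]$ and the first part beyond $2t$, since $L_i\le\log(e+t)$.

For $\alpha\le t<t_1$ the right side of (30) is of order 1. If $n$ exceeds a suitable constant, then $P(t)\ge P(t_1)\gtrsim1$. For the remaining $n$ we have $P(t)\ge p_{\min}^n\ge n^{-n}$. ∎

For fixed $p$ the result can be expressed as a correction to the chi-square approximation. Put $\kappa(0)=1$ and, for $c>0$,

$$\kappa(c)=\frac{\Gamma(d/2)\,\gamma(c)}{c^{d/2-1}}=\frac{\Gamma(d/2)}{(2\pi)^{d/2}c^{d/2-1}}\int_{I=c}\frac{dS}{|\nabla I|\,(x_1\cdots x_k)^{1/2}}. \tag{31}$$

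**THEOREM 4.** *Let $k\ge4$ and let $p$ be fixed. Then $\kappa$ is positive and continuous on $[0,c^*)$. As $n\to\infty$, uniformly on compact subsets of that interval,*

$$P\{I(Z^{(n)},p)\ge c\}=\kappa(c)\,P\{\chi^2_{k-1}\ge2nc\}\,(1+o(1)). \tag{32}$$

PROOF. Positivity follows from lemma 3. With a smooth weight that vanishes near the boundary, the integral in (31) is continuous in $c>0$. By lemma 4 with $J=1$, the points with $\min x_i\le2/n$ contribute $O(n^{-1/2}\log^Cn)$ to $\gamma(c)$, locally uniformly in $(0,c^*)$. Hence $\kappa$ is continuous there. At $p$ the Hessian of $I$ has determinant $1/\prod p_i$, so Morse's lemma gives $\kappa(0+)=1$.

It suffices to consider sequences on which $t=nc$ is bounded or tends to infinity. In the first case, (32) follows from the chi-square limit law of $2nI$. In the second, $P(t)\sim Q(t)$ by theorem 2. The continuity of $\kappa$ gives $g(t+v)\sim g(t)$ uniformly for $0\le v\le\Lambda^2$, and larger $v$ are negligible by (14). Therefore

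$$Q(t)\sim e^{-t}g(t)=\kappa(c)\,t^{d/2-1}e^{-t}/\Gamma(d/2)\sim\kappa(c)P\{\chi_d^2\ge2t\}.\qquad∎$$

## 7. Three cells

When $k=3$ the singularity in (16) is not integrable. It makes itself felt at the levels $c_i=-\log(1-p_i)$, where the curve $I=c$ touches an edge. All of these levels are less than $c^*$.

**THEOREM 5.** *Let $k=3$ and let $p$ be fixed.*

(A) *Relation (32) holds uniformly on compact subsets of $[0,c^*)$ that contain none of the numbers $c_i$ and $-\log p_i$.*

(B) *Uniformly for $c\ge0$,*

$$e^{nc}P\{I(Z^{(n)},p)\ge c\}=\frac{\sqrt2}{\pi}\sum_{i=1}^3\Big\{\log^+\frac1{|c-c_i|+n^{-1}}\Big\}^{1/2}+O(1). \tag{33}$$

(C) *For each $\beta>0$, the left side of (33) is bounded away from zero for $0\le c\le c^*-\beta$ and $n$ large.*

PROOF. The seven points $x^F$ are $p$, the three vertices, and one point on each edge. The values of $I$ at them are $0$, the $-\log p_i$, and the $c_i$.

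Let $\mathcal K\subset\Omega$ be a compact set containing none of these points. For some $\eta>0$, every $x\in\mathcal K$ has two coordinates $x_l,x_m\ge\eta$ with $|\log(x_lp_m/x_mp_l)|\ge\eta$. Fix the third coordinate of $y$ at $r$. On the resulting line $T$ is convex, and its slope at the points in question is at least $\eta$ in modulus. So the sum and the integral of $\psi(T-t)$ over these points are $O(1)$. Also $W\lesssim w(r)n^{-1/2}$ and $\omega\lesssim(rn)^{-1/2}$.

It follows that $\mathcal K$ contributes $O(1)$ to $e^tP(t)$. For small $\theta$, its part with $\min x_i\le\theta$ contributes $O((\theta+n^{-1})^{1/2})$ to $e^tP(t)$ and $e^tQ(t)$, and $O(\theta^{1/2})$ to $\gamma(c)$.

*Part (A).* The last estimate gives the continuity of $\kappa$ away from the excluded values. When $t\to\infty$, repeat the proof of theorem 2 with $\epsilon=1/2$. Since $\sigma\gtrsim1$ on the support of $\varphi$, (16) gives $G\lessapprox1$. With $U=J^{1/3}$ in lemma 5, the total error is $\lessapprox R^{-1/3}=o(1)$. The points with $\min y_i\le2R$ do not occur if $c$ is small, and otherwise they contribute $O((R/n)^{1/2})$. Thus $e^t\{P(t)-Q(t)\}\to0$, and the proof of theorem 4 applies.

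Part (A) proves (B) and (C) for $c\le c_0=\frac12\min c_i$. From now on let $c\ge c_0$.

*Part (C).* The segment from $p$ to a vertex at which $I=c^*$ meets the curve $I=c$ in a point that stays in a compact subset of $\Omega_0\setminus\{p\}$. Near that point some $|\vartheta_l|$ is bounded above and away from zero. Hence there are $\gtrsim n$ lattice lines each containing a point with $t\le T\le t+C$ and $W\asymp1/n$. This proves (C).

*Part (B).* A small neighborhood of $p$ contributes nothing. It remains to examine small neighborhoods of the vertices and of the three edge points.

Near a vertex we may take $j_1\le j_2\le\eta n$, with $\eta$ so small that $\vartheta_1,\vartheta_2\le-1$ for $y_1,y_2\le\eta n$. There $W\asymp w(j_1)w(j_2)$. Let $m(j_1)$ be the largest $j_2\le\eta n$ with $T\ge t$; it is nonincreasing in $j_1$. Since $w(m-r)\lesssim(1+r)^{1/2}w(m)$, the sum over $j_2$ is $\lesssim w(j_1)w(m(j_1))$, and it is empty unless $j_1\le m(j_1)$. If $m_0$ is the largest such $j_1$, the total is

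$$\lesssim w(m_0)\sum_{j_1\le m_0}w(j_1)\lesssim1 .$$

Near the edge point with $x_1=0$, put $r=j_1$ and use (18) to write $T=nD(r/n)+T'$. Here $T'$ is the statistic for the two cells $(j_2,j_3)$. Correspondingly $W=W_1(r)W'(j_2,j_3)$, where $W_1(r)=w(r)w(n-r)/w(n)$. Take the neighborhood $r\le\eta n$, $T'\le\eta n$, with $\eta$ small.

For fixed $r$ we have $W'=\omega'(1+O(1/n))$, where $\omega'$ is the two-cell version of $\omega$. On this range $\omega'\psi(T'-v)$ has total variation $O(n^{-1/2})$, uniformly in $v$. By Taylor's formula the density of $T'$ under $\omega'$ is $(\pi s)^{-1/2}+O(n^{-1/2})$. Consequently

$$\sum_{j_2}W'\psi(T'-v)=\Psi(v)+O(n^{-1/2}),\qquad \Psi(v)=\int_0^\infty\psi(s-v)(\pi s)^{-1/2}ds.$$

Here $\Psi(v)\lesssim(1+|v|)^{-1/2}$ for all $v$, and $\Psi(v)=(\pi v)^{-1/2}(1+O(1/v))$ for $v\ge1$. Since $\sum_{r\le\eta n} W_1(r)=O(n^{1/2})$, the neighborhood contributes

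$$\sum_{r\le\eta n}W_1(r)\,\Psi(\Delta+b(r))+O(1),\qquad \Delta=n(c-c_1),\quad b(r)=nc_1-nD(r/n). \tag{34}$$

On $(0,\eta n]$ we have $b(r)=r\{\log(n/r)+O(1)\}$, $b'(r)\ge1$, and $rb'(r)\ge b(r)/2$. Let $r_0$ be the point of $[1,\eta n]$ at which $b$ is nearest to $|\Delta|$.

For $r\le2r_0$ we have $1+|\Delta+b(r)|\gtrsim1+|r-r_0|$. These terms of (34) total

$$\lesssim\sum_{r\le2r_0}(1+r)^{-1/2}(1+|r-r_0|)^{-1/2}\lesssim1 .$$

For $2r_0<r\le\eta n$ we have $|\Delta|/b(r)\le(r_0/r)^{1/2}$, and the $r$th term equals

$$\frac{1}{\pi\sqrt2\;r\,\{\log(n/r)\}^{1/2}}\Big\{1+O\big((r_0/r)^{1/2}\big)+O\big(1/\log(n/r)\big)\Big\}.$$

The error terms have a bounded sum. The main terms sum to $(\sqrt2/\pi)\{\log(n/r_0)\}^{1/2}+O(1)$.

Finally, $r_0\le1+|\Delta|$, and $1+|\Delta|\lesssim r_0\log(n/r_0)$ unless $r_0=\eta n$. In either case

$$\{\log(n/r_0)\}^{1/2}=\{\log^+(n/(1+|\Delta|))\}^{1/2}+O(1).$$

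Adding the contributions of the three edges gives (33). ∎

In particular, if $m$ of the three cells have probability $p_i$, then

$$P\{I(Z^{(n)},p)\ge c_i\}\sim \frac{m}{\pi}\,(2\log n)^{1/2}(1-p_i)^n. \tag{35}$$

We can now decide Hoeffding's conjecture.

**THEOREM 6.** *Let $p$ be fixed, with all $p_i>0$. The estimate (2) holds uniformly for $\alpha/n<c<c^*-\beta$, for all $\alpha,\beta>0$, if and only if $k\ge4$, or $k=2$ and $p=(\frac12,\frac12)$.*

PROOF. For $k\ge4$ apply theorem 3 with $B=c^*$. For $k=3$, (35) contradicts (2).

Let $k=2$. If $p=(\frac12,\frac12)$, then $c^*=-\log(1-p_{\min})$, and the assertion is theorem 3 of [7]. Otherwise take $c=-\log p_{\max}<c^*$. The event that all trials fall in the more likely cell gives $P\{I\ge c\}\ge e^{-nc}$, which exceeds the right side of (2) by a factor of order $n^{1/2}$. ∎

REMARK. Let $A\subset\Omega$ and $c=\inf_AI(\cdot,p)$. Under their stated conditions on $c$, theorems 2–5 give upper bounds for $P\{Z^{(n)}\in A\}$. The set $A=\{I\ge c\}$ shows that these are asymptotically the best bounds that depend on $A$ only through $c$. This is the corresponding improvement of theorem 4 of [7].

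## REFERENCES

[1] R. AGRAWAL, "Finite-sample concentration of the multinomial in relative entropy," *IEEE Trans. Inform. Theory*, Vol. 66 (2020), pp. 6297–6302.

[2] R. R. BAHADUR and R. RANGA RAO, "On deviations of the sample mean," *Ann. Math. Statist.*, Vol. 31 (1960), pp. 1015–1027.

[3] A. A. BOROVKOV and B. A. ROGOZIN, "On the central limit theorem in the multidimensional case," *Teor. Verojatnost. i Primenen.*, Vol. 10 (1965), pp. 61–69.

[4] B. EFRON and D. TRUAX, "Large deviations theory in exponential families," *Ann. Math. Statist.*, Vol. 39 (1968), pp. 1402–1424.

[5] F. R. GUO and T. S. RICHARDSON, "Chernoff-type concentration of empirical probabilities in relative entropy," *IEEE Trans. Inform. Theory*, Vol. 67 (2021), pp. 549–558.

[6] E. HLAWKA, "Über Integrale auf konvexen Körpern, I," *Monatsh. Math.*, Vol. 54 (1950), pp. 1–36.

[7] W. HOEFFDING, "On probabilities of large deviations," *Proceedings of the Fifth Berkeley Symposium on Mathematical Statistics and Probability*, University of California Press, 1967, Vol. 1, pp. 203–219.

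[8] M. ILTIS, "Sharp asymptotics of large deviations in $R^d$," *J. Theoret. Probab.*, Vol. 8 (1995), pp. 501–522.

[9] W. C. M. KALLENBERG, "On moderate and large deviations in multinomial distributions," *Ann. Statist.*, Vol. 13 (1985), pp. 1554–1580.

[10] J. KOLASSA and J. ROBINSON, "Saddlepoint approximations for likelihood ratio like statistics with applications to permutation tests," *Ann. Statist.*, Vol. 39 (2011), pp. 3357–3368.

[11] S. KOUROUKLIS, "A large deviation result for the likelihood ratio statistic in exponential families," *Ann. Statist.*, Vol. 12 (1984), pp. 1510–1521.

[12] J. MARDIA, J. JIAO, E. TÁNCZOS, R. D. NOWAK, and T. WEISSMAN, "Concentration inequalities for the empirical distribution of discrete distributions: beyond the method of types," *Inf. Inference*, Vol. 9 (2020), pp. 813–850.

[13] S. M. MIRAKHMEDOV, "The probabilities of large deviations for a certain class of statistics associated with multinomial distribution," *ESAIM Probab. Stat.*, Vol. 24 (2020), pp. 581–606.

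[14] W. SZPANKOWSKI, "On asymptotics of certain recurrences arising in universal coding," *Problems Inform. Transmission*, Vol. 34 (1998), pp. 142–146.

[15] M. WOODROOFE, "Large deviations of likelihood ratio statistics with applications to sequential testing," *Ann. Statist.*, Vol. 6 (1978), pp. 72–84.

[16] J. K. YARNOLD, "Asymptotic approximations for the probability that a sum of lattice random vectors lies in a convex set," *Ann. Math. Statist.*, Vol. 43 (1972), pp. 1566–1580.
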